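\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{algo}{Algorithm}

\newcommand\R{\mathbb{R}}
\newcommand\bR{\overline{\mathbb{R}}}
\newcommand\TT{\mathbb{T}}
\newcommand\cA{\mathcal{A}}
\newcommand\cC{\mathcal{C}}
\newcommand\cE{\mathcal{E}}
\newcommand\cI{\mathcal{I}}
\newcommand\cM{\mathcal{M}}
\newcommand\cT{\mathcal{T}}
\newcommand\cU{\mathcal{U}}
\newcommand\nb{\mathsf{n}}
\newcommand\my{\operatorname{MY}}
\newcommand\ddiv{\operatorname{div}}
\newcommand\dx{\,\mathrm{d}x}

\title{Combined Regularization and Adaptive Discretization of Strongly Monotone Equilibrium Problems:\\ Sharp Rates below One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
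We study adaptive finite elements for strongly monotone equilibrium problems in $H^1$, in two and three dimensions, that contain an arbitrary proper, lower semi-continuous, convex functional of the unknown and its gradient. A splitting iteration based on the Moreau--Yosida regularization with parameter $\gamma$ is coupled to a marking rule that accumulates normalized residuals. Suppose that, on the best meshes with $N$ elements, the equilibrium can be approximated in $H^1$ to order $N^{-s}$ and some dual solution in $H(\ddiv)$ to order $N^{-t}$, where $0\le t\le s<1/2$. Then $N$ steps with $\gamma=N^{s-t}$ create $O(N)$ elements, and the averaged iterate has an $H^1$-error of order $N^{-(s+t)/2}$. For $s=t$ this is the rate of best approximation, attained with $\gamma=1$ and without knowledge of $s$. In the worst case over all, possibly nonlocal, convex functionals, the exponent is optimal among deterministic methods that use nested meshes and see the functional through its Moreau--Yosida regularizations at piecewise polynomials. For $t>1/2$ no such method attains it. The upper bounds apply to Bingham flow, to gradient constraints and, under explicit bounds on the coupling, to two quasi-variational inequalities from thermoforming and biomedicine.
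\end{abstract}

\section{Introduction}

Non-smooth convex minimization problems, variational inequalities, Nash games and quasi-variational inequalities (QVIs) can all be written as equilibrium problems. A computation usually approximates them twice. The non-smooth part is replaced by its Moreau--Yosida regularization with a parameter $\gamma$, and the function space is replaced by a finite element space. Stengl \cite{Stengl} studies this double approximation by a generalized $\Gamma$-convergence, carries the primal-dual gap estimators of \cite{BM} over to equilibrium problems, and proposes an algorithm that alternates between mesh refinement and updates of $\gamma$. The rates of that algorithm are observed experimentally. This leaves the question of which rate a joint strategy for the mesh and for $\gamma$ can attain, and how. We address it for strongly monotone problems.

The difficulty is already visible in the problem
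\begin{equation}\label{eq:model}
\text{minimize}\quad\int_\Omega \frac12|\nabla v|^2+\varphi(\nabla v)-fv\dx\quad\text{over } v\in H^1_0(\Omega).
\end{equation}
For $\varphi=|\cdot|$ it describes the flow of a Bingham fluid in a pipe, and for the indicator function of the unit ball it describes elasto-plastic torsion. The stress $p\in\nabla u+\partial\varphi(\nabla u)$ is not a function of $\nabla u$ and need not be unique. The usual theory of optimal adaptive rates \cite{BDD,Stev07,CFPP} rests on an estimator that is equivalent to the error and on a contraction property. Neither is available for general convex $\varphi$.

We work in the following framework. Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded, connected Lipschitz polytope, and let $\Gamma_1,\dots,\Gamma_m$ be closed, possibly empty, polyhedral parts of its boundary. Set
\begin{align*}
U&:=\{v\in H^1(\Omega;\R^m): v_i=0\text{ on }\Gamma_i\text{ for all }i\},\\
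W&:=\{q\in H(\ddiv;\Omega)^m:(q,\nabla v)_{L^2}+(\ddiv q,v)_{L^2}=0\text{ for all }v\in U\},\\
Y&:=L^2(\Omega;\R^m)\times L^2(\Omega;\R^{m\times d}).
\end{align*}
The inner product and norm of $Y$ are written $(\cdot,\cdot)$ and $\|\cdot\|$. The maps $Av:=(v,\nabla v)$ and $\Lambda q:=(\ddiv q,q)$ are isometries from $U$ and $W$ into $Y$, and the definition of $W$ gives the orthogonal decomposition
\begin{equation}\label{eq:decomp}
Y=AU\oplus\Lambda W .
\end{equation}
Let $G:Y\to\bR:=\R\cup\{+\infty\}$ be convex, lower semi-continuous (lsc.) and finite at some point of $AU$. Let the feedback operator $F:Y\to Y$ be monotone and continuous, and put
\[
\cE(v,u):=G(Av)+(F(Au),Av).
\]
As in \cite{Stengl}, an \emph{equilibrium} is a point $u\in U$ with $\cE(u,u)\le\cE(v,u)$ for all $v\in U$. We call $(u,p)\in U\times W$ a \emph{primal-dual solution} if
\[
\Lambda p\in\partial G(Au)+F(Au).
\]
In that case $u$ is an equilibrium. Our error estimates use the following assumption.
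\begin{itemize}
\item[(S)] There are $\alpha,C_S>0$ and a linear operator $S:Y\to Y$ with $\|S\|\le1$ such that $G-\frac\alpha2\|S\cdot\|^2$ is convex and $\|v\|_U\le C_S\|SAv\|$ for all $v\in U$.
\end{itemize}
Under (S) the operator $\partial(G\circ A)+A^*FA$ is maximal monotone and strongly monotone, so there is exactly one equilibrium (see \cite{BC}). Dual solutions may still be non-unique or fail to exist.

A function in $U$ or $W$ belongs to the class $\cA^s$ if its best finite element approximation on bisection meshes with $N$ elements has an error of order $N^{-s}$; see Definition~\ref{defn:classes}. Our main result is the following.

\begin{thm}\label{thm:main}
Let $0\le t\le s<1/2$.
\begin{enumerate}
\item[(i)] Assume (S), and let $(u,p)$ be a primal-dual solution with $u\in\cA^s$ and $p\in\cA^t$. Then $N$ steps of Algorithm~\ref{alg}, started on the initial mesh with $\gamma=N^{s-t}$, produce meshes with at most $CN$ elements and a finite element function $\bar u_N$ with
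\[
\|u-\bar u_N\|_U\le C\,\bigl(\|u\|_{\cA^s}+\|p\|_{\cA^t}\bigr)\,N^{-(s+t)/2}.
\]
The constant depends on $G$ and $F$ only through $\alpha$ and $C_S$.
\item[(ii)] In the worst case over bounded sets of $\cA^s\times\cA^t$, no joint strategy for the mesh and for $\gamma$ in the sense of Definition~\ref{defn:method} attains a larger exponent. This holds already for $F=0$ and $G=\frac12\|\cdot\|^2+H$, where $H$ is convex and possibly nonlocal.
\end{enumerate}
\end{thm}

Thus the regularization parameter need not grow if the dual solution can be approximated as well as the primal one. Otherwise it should grow like the ratio of the two approximation errors. No smoothness, growth condition or non-degeneracy is required of $G$.

At the exponent $1/2$ the upper bound holds up to a logarithm, which disappears in the plane under Sobolev regularity (Theorem~\ref{thm:endpoint}). Piecewise affine elements on shape regular meshes cannot exceed the rate $1/d$ once $u$ is smooth and not affine on some ball, so this covers their natural range. The threshold is not an artefact of the proof: for $t>1/2$ no strategy in the sense of (ii) attains $(s+t)/2$ in the worst case (Theorem~\ref{thm:lower}). All rates refer to the number of elements and not to the computational work.

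Optimal adaptive rates for nonlinear problems are known, for example, for strongly monotone Lipschitz operators \cite{GHPS}, for the $p$-Laplacian \cite{BDK} and for affine obstacles \cite{CH}. For constitutive laws given by maximal monotone graphs, Kreuzer and S\"uli \cite{KS} combine regularization with adaptivity and prove convergence without a rate. See also \cite{CT} for convergence and \cite{BM,BK} for gap estimators in convex minimization. Chambolle and Tovey \cite{ChT} analyze a first order method on growing subspaces; their rates are in terms of the iteration count and presuppose approximation properties of the chosen subspaces. We know of no earlier optimal rate for an arbitrary convex term in the gradient.

Several ingredients are borrowed. The iteration is a Galerkin version of Spingarn's method of partial inverses \cite{Sp}, a form of Douglas--Rachford splitting \cite{LM}, and the telescoping argument for averaged iterates is standard (cf.\ \cite{HY}). The counters in the marking step follow the idea of the vertex cover algorithm in \cite{BE}. Localizing an interpolation error to refined elements is the idea behind discrete reliability in \cite{Stev07}. A threshold $1/2$ also occurs for greedy approximation \cite{BCDD}. The step that joins these ingredients is a Bessel inequality for the normalized residuals (Lemma~\ref{lem:bessel}), which takes the place of a contraction.

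Section~\ref{sec:upper} contains the algorithm and the upper bounds, and Section~\ref{sec:lower} the lower bounds. In Section~\ref{sec:appl} we apply the results to \eqref{eq:model} and to the two QVIs considered in \cite{Stengl}. Two technical proofs are deferred to the appendix.

\section{A Priori Rates for Regularized and Adaptively Discretized Equilibrium Problems}\label{sec:upper}

For a proper, convex, lsc.\ functional $H:Y\to\bR$ and $\gamma>0$, the \emph{Moreau--Yosida regularization} is
\[
\my(\gamma,H)(\zeta):=\min_{\xi\in Y}\Bigl(H(\xi)+\frac\gamma2\|\xi-\zeta\|^2\Bigr).
\]
Its gradient at $\zeta$ is $\gamma(\zeta-\xi)$, where $\xi$ is the unique minimizer. The \emph{primal-dual gap} of \cite{BM,Stengl} takes the form
\[
\eta^2(w,q):=\cE(w,w)+G^*(\Lambda q-F(Aw)),\qquad (w,q)\in U\times W.
\]
By \eqref{eq:decomp} and the Fenchel--Young inequality it has values in $[0,\infty]$ and vanishes exactly at primal-dual solutions.

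\subsection{Finite Element Spaces and Approximation Classes}

Let $\cU_0$ be a conforming triangulation of $\Omega$ that resolves the sets $\Gamma_i$ and satisfies the matching condition for bisection in \cite[Section 4]{Stev08}. Let $\TT$ be the set of its conforming refinements by bisection. For $\cM\subseteq\cT\in\TT$, let $\operatorname{refine}(\cT,\cM)$ be the coarsest refinement of $\cT$ in $\TT$ in which all simplices of $\cM$ are bisected.

We write $\cI(\cT)$ for the set of all simplices that are bisected on the way from $\cU_0$ to $\cT$, and
\[
\nb(\cT):=\#\cI(\cT)=\#\cT-\#\cU_0 .
\]
A simplex of any mesh in $\TT$ that does not belong to $\cI(\cT)$ is contained in an element of $\cT$.

Fix a polynomial degree $k\ge1$. Let $U(\cT)\subset U$ be the Lagrange space of degree $k$, let $W(\cT)\subset W$ be the Raviart--Thomas space with local spaces $RT_{k-1}$, and set
\[
Y(\cT):=AU(\cT)\oplus\Lambda W(\cT).
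\]
This is a subspace of $P_k(\cT)$, the space of all elements of $Y$ that are polynomials of degree at most $k$ on each simplex of $\cT$. Unless stated otherwise, $C$ denotes a constant that depends only on $\cU_0$, $m$ and $k$. We use three known facts.
\begin{itemize}
\item[(F1)] The meshes in $\TT$ are uniformly shape regular, and the simplices of generation $L$ form a mesh $\cU_L\in\TT$ with $2^L\#\cU_0$ elements \cite{Stev08}.
\item[(F2)] If $\cT$ arises from $\cU_0$ by successive calls of $\operatorname{refine}$, then $\nb(\cT)$ is at most $C$ times the total number of marked simplices \cite{BDD,Stev08}.
\item[(F3)] For $\cT\in\TT$ there is a linear map $J_\cT:Y\to Y(\cT)$ with $\|J_\cT\|\le C$ and the following property. Let $K\in\cT$ and $z=Av+\Lambda q$ with continuous $v$. If $v$ and $q$ lie in the local spaces $P_k$ and $RT_{k-1}$ on every simplex of $\cT$ that meets $K$, then $J_\cT z=z$ on $K$. Moreover, $J_{\cU_L}z\to z$ as $L\to\infty$ for all $z\in Y$.
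\end{itemize}
For (F3) one applies the Scott--Zhang operator \cite{SZ} to $v$ and the stable local commuting projector of \cite[Theorem 3.2]{EGSV} to $q$, component by component.

\begin{defn}\label{defn:classes}
For $v\in U$, integers $j,N\ge1$ and $s\ge0$ we set
\begin{align*}
\sigma_j(v)&:=\min\{\|v-v_\cT\|_U:\cT\in\TT,\ \nb(\cT)<j,\ v_\cT\in U(\cT)\},\\
\|v\|_{\cA^s}&:=\|v\|_U+\sup_{j\ge1}j^s\sigma_j(v),\\
\Theta_N(v)&:=N^{-1/2}\Bigl(\|v\|_U+\sum_{i\ge0:\ 2^i\le N}2^{i/2}\sigma_{2^i}(v)\Bigr).
\end{align*}
We write $v\in\cA^s$ if $\|v\|_{\cA^s}<\infty$. For $q\in W$ the same symbols are defined with $W$ in place of $U$.
\end{defn}

Summing a geometric series gives
\begin{equation}\label{eq:theta}
\Theta_N(v)\le\|v\|_{\cA^s}N^{-s}\cdot
\begin{cases}C_s&\text{for }0\le s<1/2,\\ C\log(2N)&\text{for }0\le s\le1/2,\end{cases}
\end{equation}
with $C_s$ increasing in $s$. Since $\sigma_j(v)\to0$ by (F3), we also have $\Theta_N(v)\to0$ for every $v\in U$. Both statements hold in $W$ as well.

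\subsection{Adaptive Refinement}

Every simplex $K$ carries a counter $c(K)$, which is zero when $K$ is created. By $\omega_K$ we denote the union of the simplices of the current mesh that meet $K$, and by $\|\cdot\|_{\omega}$ the norm of $Y$ restricted to a set $\omega$.

\begin{algo}\label{alg}
Choose $\gamma>0$ and integers $L\ge0$, $N\ge1$. Set $\cT_0:=\cU_L$, $u_0:=0$ and $p_0:=0$. For $n=0,\dots,N-1$ perform the following steps.
\begin{enumerate}
\item \emph{Regularize.} Find $\xi_n\in Y$ with
\[
\tau_n:=\Lambda p_n+\gamma(Au_n-\xi_n)\in\partial G(\xi_n)+F(\xi_n),
\]
and set $r_n:=Au_n-\xi_n$.
\item \emph{Project.} Decompose $r_n=Av_n+\Lambda q_n+\rho_n$ with $v_n\in U(\cT_n)$, $q_n\in W(\cT_n)$ and $\rho_n\perp Y(\cT_n)$. Set
\[
u_{n+1}:=u_n-v_n,\qquad p_{n+1}:=p_n+\gamma q_n .
\]
\item \emph{Mark.} For each $K\in\cT_n$ increase $c(K)$ by
\[
\chi_n(K):=\|\rho_n\|^2_{\omega_K}\Big/\sum_{K'\in\cT_n}\|\rho_n\|^2_{\omega_{K'}},
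\]
where $\chi_n:=0$ if $\rho_n=0$. Set $\cM_n:=\{K\in\cT_n:c(K)\ge1\}$.
\item \emph{Refine.} Set $\cT_{n+1}:=\operatorname{refine}(\cT_n,\cM_n)$.
\end{enumerate}
Return $\bar u_N:=\frac1N\sum_{n=0}^{N-1}u_n\in U(\cT_N)$.
\end{algo}

Since $\partial G+F$ is maximal monotone, step 1 has a unique solution by Minty's theorem \cite{BC}. For $F=0$ it reads
\[
\tau_n=\nabla\my(\gamma,G)(Au_n+\gamma^{-1}\Lambda p_n),
\]
so the regularization is evaluated at a point shifted by the dual iterate. If $G$ is an integral functional and $F$ acts pointwise, step 1 is a pointwise operation. Step 2 consists of two decoupled, symmetric, positive definite linear systems. We assume that both steps are carried out exactly.

The next theorem compares the algorithm with an arbitrary primal-dual pair.

\begin{thm}\label{thm:oracle}
Algorithm~\ref{alg} satisfies $\#\cT_N\le C(\#\cU_L+N)$. With
\[
R_N:=\inf_{(w,q)\in U\times W}\Bigl(\eta^2(w,q)+\gamma\,\Theta_N(w)^2+\gamma^{-1}\Theta_N(q)^2\Bigr),
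\]
the residuals satisfy
\[
\frac1N\sum_{n=0}^{N-1}\gamma\|r_n\|^2\le CR_N .
\]
If (S) holds and $u$ is the equilibrium, then also
\begin{equation}\label{eq:oracle}
\|u-\bar u_N\|_U^2\le C\,C_S^2\,(\alpha^{-1}+\gamma^{-1})\,R_N .
\end{equation}
In that case $\bar u_N\to u$ in $U$ as $N\to\infty$ for all fixed $\gamma$ and $L$, whether or not a dual solution exists.
\end{thm}

We prepare the proof by four lemmas. Let $\hat\rho_n:=\rho_n/\|\rho_n\|$, with $\hat\rho_n:=0$ if $\rho_n=0$, and define a seminorm on $Y$ by
\[
|z|_N:=\Bigl(\sum_{n=0}^{N-1}(\hat\rho_n,z)^2\Bigr)^{1/2}\le\sqrt N\,\|z\| .
\]
The first lemma shows that the discretization affects the iteration only through this seminorm.

\begin{lem}\label{lem:telescope}
For all $(w,q)\in U\times W$,
\begin{multline*}
\sum_{n=0}^{N-1}\Bigl(2(\xi_n-Aw,\tau_n-\Lambda q)+\gamma\|r_n\|^2\Bigr)\\
\le\gamma\bigl(\|w\|_U^2+2|Aw|_N^2\bigr)+\gamma^{-1}\bigl(\|q\|_W^2+2|\Lambda q|_N^2\bigr).
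\end{multline*}
\end{lem}

\begin{proof}
Put $x_n:=A(u_n-w)$, $y_n:=\Lambda(p_n-q)$ and $D_n:=\gamma\|x_n\|^2+\gamma^{-1}\|y_n\|^2$. Since $x_n\perp y_n$,
\[
\mu_n:=(\xi_n-Aw,\tau_n-\Lambda q)=(x_n-r_n,y_n+\gamma r_n)=\gamma(r_n,x_n)-(r_n,y_n)-\gamma\|r_n\|^2 .
\]
The meshes are nested, so $Au_n$ and $\Lambda p_n$ lie in $Y(\cT_n)$ and are orthogonal to $\rho_n$. Together with \eqref{eq:decomp} this gives
\[
(Av_n,x_n)=(r_n,x_n)+(\rho_n,Aw),\qquad(\Lambda q_n,y_n)=(r_n,y_n)+(\rho_n,\Lambda q).
\]
We also have $\|Av_n\|^2+\|\Lambda q_n\|^2=\|r_n\|^2-\|\rho_n\|^2$. Inserting $x_{n+1}=x_n-Av_n$ and $y_{n+1}=y_n+\gamma\Lambda q_n$ into $D_{n+1}$, we obtain
\[
D_{n+1}-D_n+2\mu_n+\gamma\|r_n\|^2=-2(\rho_n,\gamma Aw-\Lambda q)-\gamma\|\rho_n\|^2 .
\]
By Young's inequality the right hand side is at most
\[
\gamma^{-1}(\hat\rho_n,\gamma Aw-\Lambda q)^2\le2\gamma(\hat\rho_n,Aw)^2+2\gamma^{-1}(\hat\rho_n,\Lambda q)^2 .
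\]
Summation over $n$ proves the claim, because $D_N\ge0$ and $D_0=\gamma\|w\|_U^2+\gamma^{-1}\|q\|_W^2$.
\end{proof}

We turn to the marking rule and set $\chi_n(K):=0$ for $K\notin\cT_n$. Each increment is at most one, and a simplex leaves the mesh as soon as its counter reaches one. Furthermore, the patches $\omega_K$ have bounded overlap by (F1). Hence
\begin{equation}\label{eq:counter}
\sum_{n=0}^{N-1}\chi_n(K)\le2\ \text{ for every }K,\qquad\|\hat\rho_n\|^2_{\omega_K}\le C\chi_n(K)\ \text{ for }K\in\cT_n .
\end{equation}
These bounds say that the residuals cannot concentrate on a small set of simplices for long. This leads to the following Bessel inequality, whose first right hand side does not depend on $N$.

\begin{lem}\label{lem:bessel}
For all $\cT',\cT''\in\TT$ and $z\in Y(\cT')+Y(\cT'')$,
\begin{equation}\label{eq:bessel}
|z|_N^2\le C\bigl(\nb(\cT')+\nb(\cT'')\bigr)\|z\|^2 .
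\end{equation}
Consequently, all $w\in U$ and $q\in W$ satisfy
\begin{equation}\label{eq:multilevel}
|Aw|_N\le C\sqrt N\,\Theta_N(w),\qquad|\Lambda q|_N\le C\sqrt N\,\Theta_N(q).
\end{equation}
\end{lem}

\begin{proof}
Let $\cI:=\cI(\cT')\cup\cI(\cT'')$ and write $z=Av+\Lambda q$. The function $v$ is continuous. A simplex in $\cT_n\setminus\cI$ is contained in an element of $\cT'$ and in an element of $\cT''$, so $v$ and $q$ lie in the local finite element spaces on it. By (F3), the function $z-J_{\cT_n}z$ therefore vanishes outside the union of the patches $\omega_K$ with $K\in\cT_n\cap\cI$. Since $\rho_n\perp Y(\cT_n)$, we get
\[
(\hat\rho_n,z)^2=(\hat\rho_n,z-J_{\cT_n}z)^2\le C\|z\|^2\sum_{K\in\cT_n\cap\cI}\|\hat\rho_n\|^2_{\omega_K}\le C\|z\|^2\sum_{K\in\cI}\chi_n(K).
\]
Summing over $n$ and using \eqref{eq:counter} yields \eqref{eq:bessel}.

Now let $2^I\le N<2^{I+1}$. For $0\le i\le I$ choose a finite element function $w_i$ that attains $\sigma_{2^i}(w)$. Then $w_0\in U(\cU_0)$, so $|Aw_0|_N=0$. Since $\|w_{i+1}-w_i\|_U\le2\sigma_{2^i}(w)$, inequality \eqref{eq:bessel} gives
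\[
|A(w_{i+1}-w_i)|_N\le C\,2^{i/2}\sigma_{2^i}(w)\qquad\text{for }0\le i<I .
\]
Finally, $|A(w-w_I)|_N\le\sqrt N\,\sigma_{2^I}(w)\le2^{(I+1)/2}\sigma_{2^I}(w)$. The triangle inequality proves the first bound in \eqref{eq:multilevel}. The second follows in the same way.
\end{proof}

The remaining two lemmas concern the gap. The second inequality in the next one is the gap estimate of \cite{BM,Stengl}, combined with the monotonicity of $F$.

\begin{lem}\label{lem:gap}
Assume (S), or set $\alpha=0$ and $S=0$. Let $(w,q)\in U\times W$. If $\tau\in\partial G(\xi)+F(\xi)$, then
\begin{equation}\label{eq:gap1}
\frac\alpha2\|S(\xi-Aw)\|^2\le(\xi-Aw,\tau-\Lambda q)+\eta^2(w,q).
\end{equation}
If $u$ is an equilibrium, then
\begin{equation}\label{eq:gap2}
\frac\alpha2\|SA(u-w)\|^2\le\eta^2(w,q).
\end{equation}
\end{lem}

\begin{proof}
We may assume $\eta^2(w,q)<\infty$. The definition of $G^*$ and $(\Lambda q,Aw)=0$ give, for every $\xi$ with $G(\xi)<\infty$,
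\begin{equation}\label{eq:gap0}
\eta^2(w,q)\ge G(Aw)-G(\xi)+(F(Aw)-\Lambda q,Aw-\xi).
\end{equation}
If $\tau-F(\xi)\in\partial G(\xi)$, the convexity of $G-\frac\alpha2\|S\cdot\|^2$ implies
\[
G(Aw)-G(\xi)\ge(\tau-F(\xi),Aw-\xi)+\frac\alpha2\|S(Aw-\xi)\|^2 .
\]
Inserting this into \eqref{eq:gap0} and using the monotonicity of $F$ proves \eqref{eq:gap1}.

For $\xi=Au$ the term with $\Lambda q$ in \eqref{eq:gap0} vanishes, and monotonicity gives $\eta^2(w,q)\ge\cE(w,u)-\cE(u,u)$. Since $u$ minimizes $\cE(\cdot,u)$ and $\cE(\cdot,u)-\frac\alpha2\|SA\cdot\|^2$ is convex, \eqref{eq:gap2} follows.
\end{proof}

The choice $(w,q)=(u_n,p_n)$ in \eqref{eq:gap1} shows $\gamma\|r_n\|^2\le\eta^2(u_n,p_n)$. The residual is thus dominated by the gap estimator, and it stays finite when the iterates violate a constraint.

\begin{lem}\label{lem:nogap}
Under (S) the equilibrium $u$ satisfies $\inf_{q\in W}\eta^2(u,q)=0$.
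\end{lem}

This is a standard perturbation argument, which we give in the appendix.

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
The sum of all counters grows by at most one per step. Every marked simplex has a counter of at least one and is marked only once. Hence $\sum_n\#\cM_n\le N$. The mesh $\cU_L$ arises from $\cU_0$ by marking fewer than $\#\cU_L$ simplices, so (F2) yields the bound on $\#\cT_N$.

Fix $(w,q)\in U\times W$ and set
\[
R(w,q):=\eta^2(w,q)+\frac\gamma N\bigl(\|w\|_U^2+|Aw|_N^2\bigr)+\frac1{\gamma N}\bigl(\|q\|_W^2+|\Lambda q|_N^2\bigr).
\]
Lemma~\ref{lem:telescope} and \eqref{eq:gap1}, with $\alpha=0$ if (S) is not assumed, give
\begin{equation}\label{eq:mean}
\frac1N\sum_{n=0}^{N-1}\Bigl(\alpha\|S(\xi_n-Aw)\|^2+\gamma\|r_n\|^2\Bigr)\le2R(w,q).
\end{equation}
By \eqref{eq:multilevel} we have $\inf R(w,q)\le CR_N$, which proves the residual estimate.

Assume (S). From $Au_n=\xi_n+r_n$ and $\|S\|\le1$ we get
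\[
\|SA(u_n-w)\|^2\le(\alpha^{-1}+\gamma^{-1})\bigl(\alpha\|S(\xi_n-Aw)\|^2+\gamma\|r_n\|^2\bigr).
\]
By \eqref{eq:mean} and convexity, $\|SA(\bar u_N-w)\|^2\le2(\alpha^{-1}+\gamma^{-1})R(w,q)$. Together with \eqref{eq:gap2} this yields
\begin{equation}\label{eq:raw}
\|u-\bar u_N\|_U^2\le8\,C_S^2\,(\alpha^{-1}+\gamma^{-1})\,R(w,q),
\end{equation}
and \eqref{eq:oracle} follows. Finally, $\Theta_N(u)\to0$ and $\Theta_N(q)\to0$ imply $\limsup_NR_N\le\eta^2(u,q)$ for every $q\in W$. Lemma~\ref{lem:nogap} gives $R_N\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Take $L=0$ and $(w,q)=(u,p)$, so that $\eta^2(w,q)=0$. For every $\gamma\ge1$, the estimates \eqref{eq:oracle} and \eqref{eq:theta} give
\begin{equation}\label{eq:balance}
\|u-\bar u_N\|_U\le C'\bigl(\gamma^{1/2}N^{-s}\|u\|_{\cA^s}+\gamma^{-1/2}N^{-t}\|p\|_{\cA^t}\bigr),
\end{equation}
where $C'$ depends only on $\cU_0,m,k,s,\alpha$ and $C_S$. Now insert $\gamma=N^{s-t}$.
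\end{proof}

\subsection{The Borderline Rate and the Choice of $\gamma$}

For $0\le t\le s=1/2$, the second case of \eqref{eq:theta} gives the estimate of Theorem~\ref{thm:main}(i) with an additional factor $\log(2N)$. The case $s=t=1/2$ is the natural one for lowest order elements in the plane. There the logarithm can be removed under a Sobolev condition that admits corner singularities.

\begin{thm}\label{thm:endpoint}
Let $d=2$ and assume (S). Let $(u,p)$ be a primal-dual solution with $u\in W^{2,\nu}$ and $p,\ddiv p\in W^{1,\nu}$ for some $\nu\in(1,2]$. Run Algorithm~\ref{alg} with $\gamma=1$ and the smallest $L$ such that $\#\cU_L\ge N$. Then $\#\cT_N\le CN$ and
\[
\|u-\bar u_N\|_U\le C'\bigl(\|u\|_{W^{2,\nu}}+\|p\|_{W^{1,\nu}}+\|\ddiv p\|_{W^{1,\nu}}\bigr)N^{-1/2},
\]
where $C'$ depends only on $\cU_0,m,k,\nu,\alpha$ and $C_S$.
\end{thm}

The proof is in the appendix. On uniform meshes the same regularity guarantees only the interpolation order $N^{-(1-1/\nu)}$.

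The choice $\gamma=1$ in \eqref{eq:balance} gives the rate $t$ without any prior knowledge. Often $s$ is known while the regularity of the dual solution is not. The better rate can then be recovered up to a logarithm by Lepski\u{\i}'s balancing principle \cite{Lep}.

\begin{cor}\label{cor:lepskii}
In the setting of Theorem~\ref{thm:main}(i), let $\bar u^{(i)}$ be the output of a separate run with $L=0$ and $\gamma=4^i$, for $0\le i\le\lceil\log_2N\rceil$. Let $j$ be the smallest index with
\[
\|\bar u^{(j)}-\bar u^{(i)}\|_U\le2^iN^{-s}\log N\qquad\text{for all }i\ge j .
\]
Then $\|u-\bar u^{(j)}\|_U\le3N^{-(s+t)/2}\log N$ for all sufficiently large $N$.
\end{cor}

\begin{proof}
Let $i_*$ be the smallest index with $4^{i_*}\ge N^{s-t}$. By \eqref{eq:balance} there is a constant $C_*$, independent of $N$, such that $\|u-\bar u^{(i)}\|_U\le C_*2^iN^{-s}$ for all $i\ge i_*$. If $\log N\ge2C_*$, then $i_*$ passes the test, and hence $j\le i_*$. Therefore
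\[
\|u-\bar u^{(j)}\|_U\le(C_*+\log N)\,2^{i_*}N^{-s}.
\]
It remains to use $2^{i_*}\le2N^{(s-t)/2}$.
\end{proof}

\section{Lower Bounds for Joint Mesh and $\gamma$-Update Strategies}\label{sec:lower}

We now ask whether another marking rule, exact nonlinear solves or a better update of $\gamma$ could improve the rate. In this section
\[
F=0\qquad\text{and}\qquad G=\frac12\|\cdot\|^2+H,
\]
where $H:Y\to\bR$ is convex, lsc.\ and finite at some point of $AU$. Thus (S) holds with $S=\mathrm{id}$ and $\alpha=C_S=1$.

\begin{defn}\label{defn:method}
A \emph{joint strategy with budget $N$} is a deterministic procedure that starts on $\cU_0$. On its current mesh $\cT$ it is given the values and gradients of $\my(\gamma,H)$ at all points of $P_k(\cT)$, for all $\gamma>0$, and no other information on $H$. It then either passes to a proper refinement $\cT'\in\TT$ of $\cT$ with $\nb(\cT')\le N$, or stops and returns some $\tilde u\in U$.
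\end{defn}

There is no limit on the computation performed on a given mesh. In particular, a strategy may solve the regularized discrete problems exactly for all $\gamma$ before it decides where to refine. Algorithm~\ref{alg} with $L=0$ is a joint strategy with budget $CN$, since $\xi_n$ is the minimizer in $\my(1+\gamma,H)(\zeta)$ for $\zeta=(\gamma Au_n+\Lambda p_n)/(1+\gamma)\in P_k(\cT_n)$. The following theorem contains Theorem~\ref{thm:main}(ii).

\begin{thm}\label{thm:lower}
Let $0\le t\le s$. There are constants $C_0$ and $N_0$, depending only on $\cU_0,m,k,s$ and $t$, with the following property. For every $N\ge N_0$ and every joint strategy with budget $N$, there is a functional $H$ for which the problem has a primal-dual solution with $\|u\|_{\cA^s}+\|p\|_{\cA^t}\le C_0$, while
\[
\|u-\tilde u\|_U\ge N^{-(s+t)/2}.
\]
If $t>1/2$, then $H$ can be chosen such that the same norm bound holds and
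\[
\|u-\tilde u\|_U\ge N^{-(s+1/2)/2}(\log N)^{-t/2}.
\]
\end{thm}

\begin{proof}
We construct two functionals that the strategy cannot distinguish and whose equilibria are far apart. Constants may depend on $s$ and $t$, and $N$ is assumed to be large.

\emph{Step 1: Fine scale functions.} Let $L$ be minimal with $M:=\#\cU_L\ge2N$. Then $M<4N$. Denote the elements of $\cU_L$ by $K_1,\dots,K_M$.

The numbers of interior vertices and interior faces in the $l$-fold uniform bisection of a simplex tend to infinity with $l$. We can therefore fix $l$, depending only on $d$, $m$ and $k$, such that a dimension count provides $w_j\in U(\cU_{L+l})$ and $z_j\in W(\cU_{L+l})$ with these properties: both have norm one and are supported in $K_j$, and
\[
x_j:=Aw_j\qquad\text{and}\qquad y_j:=\Lambda z_j
\]
are orthogonal to all elements of $Y$ that are polynomials of degree at most $k$ on $K_j$. Fix also $w_0\in U(\cU_l)$ of norm one and put $x_0:=Aw_0$. For large $N$ we have $L\ge l$, and then $x_0,\dots,x_M,y_1,\dots,y_M$ are orthonormal.

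\emph{Step 2: A reference problem.} Set $a:=N^{-s}$ and $\kappa:=a/(2\sqrt M)$, and define
\[
\cC:=\{\xi\in Y:(\xi,x_j-y_j)=2\kappa\text{ for }1\le j\le M\},\qquad H_0:=\frac12\|\cdot\|^2+I_\cC ,
\]
where $I_\cC$ is the indicator functional of $\cC$. Run the strategy for $H_0$, and let $\cT$ be its last mesh and $\tilde u$ its output. At least $M-N\ge N$ of the simplices $K_j$ do not belong to $\cI(\cT)$. Let $J$ be a set of $n$ such indices, where $n\in\{1,N\}$ is chosen below.

Let $\zeta\in P_k(\cT)$ and $\gamma>0$. The minimizer $\xi$ in $\my(\gamma,H_0)(\zeta)$ is the projection of $\zeta':=\gamma\zeta/(1+\gamma)$ onto $\cC$, that is,
\[
\xi=\zeta'+\sum_{j=1}^M\Bigl(\kappa-\frac12(\zeta',x_j-y_j)\Bigr)(x_j-y_j).
\]
For $j\in J$ the function $\zeta'$ is a polynomial of degree at most $k$ on $K_j$, so it is orthogonal to $x_j$ and $y_j$. Hence, for every such $\zeta$ and $\gamma$,
\begin{equation}\label{eq:push}
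(\xi,y_j)=-\kappa\qquad\text{for all }j\in J .
\end{equation}

\emph{Step 3: Two invisible modifications.} Let $\delta\in[a,1]$, $\beta:=3\delta^2/(\kappa n)$ and $y_J:=\sum_{j\in J}y_j$. Define
\[
\ell_\pm(\xi):=(\beta y_J\mp\delta x_0,\xi)+2\delta^2,\qquad H_\pm:=\max\Bigl\{\frac12\|\cdot\|^2,\ \ell_\pm\Bigr\}+I_\cC .
\]
These functionals are convex and lsc., and $H_\pm\ge H_0$. If $\xi$ satisfies \eqref{eq:push}, then
\[
\ell_\pm(\xi)=-\delta^2\mp\delta(x_0,\xi)\le\frac12\|\xi\|^2 .
\]
Thus $H_\pm=H_0$ at all the minimizers from Step 2, and these points are also the minimizers for $H_\pm$. It follows that $\my(\gamma,H_\pm)$ and $\my(\gamma,H_0)$ have the same values and gradients on $P_k(\cT)$ for all $\gamma>0$. All earlier meshes of the run are coarser than $\cT$. By induction over its steps, the strategy makes the same decisions for $H_+$ and $H_-$ as for $H_0$ and returns the same $\tilde u$.

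\emph{Step 4: The solutions.} Put
\[
u_\pm:=\pm\delta w_0+2\kappa\sum_{j=1}^Mw_j,\qquad p:=\beta\sum_{j\in J}z_j+2\kappa\sum_{j=1}^Mz_j .
\]
Then $Au_\pm\in\cC$ and
\[
\ell_\pm(Au_\pm)=\delta^2\ge\frac12(\delta^2+a^2)=\frac12\|Au_\pm\|^2 .
\]
So the affine function is active at $Au_\pm$. Every linear combination of the vectors $x_j-y_j$ is normal to $\cC$, and therefore
\[
\Lambda p=Au_\pm+(\beta y_J\mp\delta x_0)-2\kappa\sum_{j=1}^M(x_j-y_j)\in Au_\pm+\partial H_\pm(Au_\pm).
\]
Hence $(u_\pm,p)$ is a primal-dual solution for $H_\pm$. Since $\|u_+-u_-\|_U=2\delta$, the error of $\tilde u$ is at least $\delta$ for one of the two signs.

\emph{Step 5: Approximation norms.} We have $\|u_\pm\|_U\le2$ and $\sigma_i(u_\pm)\le a$ for $i>\nb(\cU_l)$. Moreover, $\sigma_i(u_\pm)=\sigma_i(p)=0$ for $i\ge2^lM$. Thus $\|u_\pm\|_{\cA^s}\le C$. The first sum in $p$ has norm
\[
b:=\beta\sqrt n\le12\,\delta^2a^{-1}\sqrt{N/n},
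\]
and the second has norm $a$.

For the first assertion take $n=N$ and $\delta^2=N^{-s-t}$. Then $a\le\delta\le1$ and $b\le12N^{-t}$, so $\|p\|_{\cA^t}\le CN^t(a+b)\le C$.

For the second assertion take $n=1$ and $\delta^2=N^{-s-1/2}(\log N)^{-t}$. Since $s>1/2$, we have $a\le\delta\le1$ for large $N$, and $b\le12(\log N)^{-t}$. Let $J=\{j\}$. Starting from $\cU_0$, mark in order of generation the ancestors of $K_j$, then $K_j$ and its descendants of generation less than $L+l$, skipping those already bisected. By (F2) this gives a mesh $\cT'$ with $z_j\in W(\cT')$ and $\nb(\cT')\le C(L+2^l)\le C\log N$. Hence $\sigma_i(p)\le a$ for $i>C\log N$, and
\[
\|p\|_{\cA^t}\le C(\log N)^t(a+b)+CN^ta\le C .\qedhere
\]
\end{proof}

In particular, the class of the dual solution cannot be dropped from Theorem~\ref{thm:main}(i), although only the primal error is measured. The functionals $H_\pm$ are nonlocal, so Theorem~\ref{thm:lower} does not exclude better rates for a particular integrand.

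\section{Application}\label{sec:appl}

In each example it suffices to verify (S). Theorem~\ref{thm:oracle} then gives strong convergence without any regularity, and the rates of Section~\ref{sec:upper} hold whenever a primal-dual solution lies in the respective classes. Elements of $Y$ are written as $(a,e)$, where $a$ stands for the function and $e$ for its gradient.

\subsection{Case Study: Bingham Flow and Gradient Constraints}

Let $U=H_0^1(\Omega)$, $F=0$ and $f\in L^2(\Omega)$. Let $\varphi:\R^d\to[0,\infty]$ be convex and lsc.\ with $\varphi(0)=0$. Problem \eqref{eq:model} corresponds to
\[
G(a,e)=\int_\Omega\frac12|e|^2+\varphi(e)-fa\dx .
\]
By Friedrichs' inequality, (S) holds with $\alpha=1$ and $S(a,e)=(0,e)$. A dual solution is a stress $p\in\nabla u+\partial\varphi(\nabla u)$ with $-\ddiv p=f$.

With $z:=p_n+\gamma\nabla u_n$, step 1 of the algorithm gives $\xi_n=(a_n,e_n)$, where $a_n=u_n+\gamma^{-1}(f+\ddiv p_n)$ and
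\[
e_n=\frac{(|z|-1)^+}{1+\gamma}\,\frac z{|z|}\quad\text{(Bingham)},\qquad e_n=\min\Bigl\{\frac{|z|}{1+\gamma},1\Bigr\}\frac z{|z|}\quad\text{(torsion)},
\]
with $e_n=0$ where $z=0$.

If $u$ and at least one stress belong to $\cA^s$ with $s<1/2$, then $\gamma=1$ gives $\|u-\bar u_N\|_{H^1}=O(N^{-s})$. The constant in Theorem~\ref{thm:main}(i) does not depend on $\varphi$. In the Bingham case $G$ is continuous, so a stress exists and lies in $\cA^0=W$. Hence $u\in\cA^s$ alone gives the order $N^{-s/2}$ with $\gamma=N^s$.

Incompressible Bingham flow is covered as well. Take $U=H^1_0(\Omega;\R^d)$, $f\in L^2(\Omega;\R^d)$ and
\[
G(a,e)=\int_\Omega\frac12|\operatorname{sym}e|^2+|\operatorname{sym}e|-f\cdot a\dx+I_{\{\operatorname{tr}e=0\}} .
\]
Korn's inequality gives (S) with $S(a,e)=(0,\operatorname{sym}e)$. The pressure is part of $p$, and no discrete inf-sup condition is needed. In all these examples $\bar u_N$ need not satisfy the constraints exactly.

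\subsection{The Thermoforming QVI}

For the two QVIs, let $\Omega\subseteq(0,1)^2$ be a Lipschitz polygon. We use two observations.

First, suppose that $F$ is strongly monotone with constant $\alpha$. Replacing $(G,F)$ by $(G+\frac\alpha2\|\cdot\|^2,\,F-\alpha\,\mathrm{id})$ changes neither the equilibria, nor the primal-dual solutions, nor the algorithm. Hence (S) may be assumed with $S=\mathrm{id}$.

Second, Friedrichs' inequality can be built into $F$ by a classical null Lagrangian. For $0<\lambda<2\pi^2$ put $\mu:=\sqrt{\lambda/2}$ and $b_i(x):=\mu\tan(\mu(x_i-\frac12))$, so that $\ddiv b=\lambda+|b|^2$. For a scalar component define
\[
Z_\lambda(a,e):=(a\ddiv b+b\cdot e,\ ab).
\]
For $v\in H^1_0(\Omega)$, the pair $Z_\lambda(v,\nabla v)=(\ddiv(vb),vb)$ is orthogonal to $(v',\nabla v')$ for all $v'\in H^1(\Omega)$. Adding a multiple of $Z_\lambda$ to $F$ in a component with zero boundary values therefore leaves $\cE$ unchanged. Pointwise we have
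\begin{equation}\label{eq:null}
Z_\lambda(a,e)\cdot(a,e)=|e+ab|^2+\lambda a^2-|e|^2\ge\lambda a^2-|e|^2 .
\end{equation}

The thermoforming model of \cite{AHR}, treated in \cite[Section 4.3]{Stengl}, seeks a membrane $u\in H^1_0(\Omega)$ and a temperature $T\in H^1(\Omega)$. The membrane solves the obstacle problem with load $f\in L^2(\Omega)$ and upper obstacle $\Phi_0+\ell T$, and
\[
k_0T-\Delta T=g(\Phi_0+\ell T-u)\quad\text{in }\Omega
\]
with homogeneous Neumann conditions. We assume $k_0>0$ and $\Phi_0\in H^1_0(\Omega)$, that $\ell\in W^{1,\infty}(\Omega)$ vanishes on $\partial\Omega$, and that $g:\R\to\R$ has a Lipschitz bound $L_g>0$.

\begin{cor}\label{cor:thermo}
Let $C_\ell^2:=\|\ell^2+|\nabla\ell|^2/k_0\|_{L^\infty}$ and assume $L_g^2C_\ell^2<2\pi^2k_0$. Then, in the unknowns $w:=\Phi_0+\ell T-u$ and $T$, the thermoforming QVI is an equilibrium problem that satisfies (S), and step 1 of Algorithm~\ref{alg} is pointwise.
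\end{cor}

\begin{proof}
Choose $\lambda<2\pi^2$ such that $\beta:=k_0\lambda/L_g^2>C_\ell^2$. Let $U=H_0^1(\Omega)\times H^1(\Omega)$, and let $(a,\theta,e,h)\in Y$ stand for $(w,T,\nabla w,\nabla T)$. Let $G$ be the indicator functional of $\{a\ge0\}$, and set
\[
F(a,\theta,e,h):=\bigl(f,\ \beta(k_0\theta-g(a)),\ e-\ell h-\theta\nabla\ell-\nabla\Phi_0,\ \beta h\bigr)+\frac12Z_\lambda(a,e),
\]
where $Z_\lambda$ contributes to the first and third entries. The equilibrium condition consists of $w\ge0$, the inequality
\[
(-\nabla u,\nabla(w'-w))_{L^2}+(f,w'-w)_{L^2}\ge0\qquad\text{for all }0\le w'\in H^1_0(\Omega),
\]
and $\beta$ times the weak form of the equation for $T$. This is the QVI.

Now let $(a,\theta,e,h)$ be the difference of two points of $Y$, and put $n:=(|h|^2+k_0\theta^2)^{1/2}$. Then $|\ell h+\theta\nabla\ell|\le C_\ell n$ and $\beta L_g|a||\theta|\le\sqrt{\beta\lambda}\,|a|n$. By \eqref{eq:null}, the integrand in the monotonicity pairing of $F$ is at least
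\[
\frac12\bigl(|e|-C_\ell n\bigr)^2+\frac12\bigl(\sqrt\lambda\,|a|-\sqrt\beta\,n\bigr)^2+\frac12(\beta-C_\ell^2)n^2 .
\]
This form is positive definite in $(|e|,|a|,n)$, so $F$ is strongly monotone.
\end{proof}

The error bounds for $(w,T)$ carry over to $u=\Phi_0+\ell T-w$. A dual solution exists only if the contact force lies in $L^2(\Omega)$. If that force is merely a measure, \eqref{eq:oracle} and the strong convergence remain valid.

\subsection{The QVI for Two Membranes}

The pericardium model in \cite[Section 4.4]{Stengl} describes two membranes that cannot cross and that enclose a prescribed volume. This QVI can have infinitely many solutions. The one computed there is the normalized equilibrium. In terms of the middle position $u_1$ and the half distance $u_2$, it is the equilibrium on $U=H^1_0(\Omega;\R^2)$ for the indicator functional $G$ of
\[
\Bigl\{a_2\ge0,\ \int_\Omega a_2\dx=|\Omega|\Bigr\}
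\]
and the feedback operator
\[
F_0(a_1,a_2,e_1,e_2):=(\alpha_0a_2-f_1,\ -\alpha_0a_2-f_2,\ e_1,\ e_2).
\]
Here $f_1,f_2\in L^2(\Omega)$, and $\alpha_0\ge0$ is the weight of the fluid.

\begin{cor}\label{cor:membranes}
If $\alpha_0<4\pi^2/(1+\sqrt2)$, this equilibrium problem has a formulation that satisfies (S).
\end{cor}

\begin{proof}
Choose $0<\theta<1$ and $\lambda<2\pi^2$ with $\theta\lambda>\alpha_0(1+\sqrt2)/2$. Let $F$ be obtained from $F_0$ by adding $\theta Z_\lambda$ in both components. By \eqref{eq:null} and the inequality $a_1a_2-a_2^2\ge-\frac12(1+\sqrt2)|a|^2$, the integrand in the monotonicity pairing of $F$ is at least
\[
(1-\theta)|e|^2+\Bigl(\theta\lambda-\frac{1+\sqrt2}{2}\,\alpha_0\Bigr)|a|^2 .
\]
Hence $F$ is strongly monotone.
\end{proof}

This includes the experiment on the L-shaped domain in \cite{Stengl}, where $\alpha_0=2$. The slit domain used there is not Lipschitz and lies outside our setting.

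\section{Conclusion}

For strongly monotone equilibrium problems with primal and dual approximation rates $0\le t\le s<1/2$, a single adaptive algorithm attains the rate $(s+t)/2$ for every convex non-smooth term. The parameter $\gamma=N^{s-t}$ achieves this rate, and no joint strategy in the sense of Definition~\ref{defn:method} is better in the worst case.

Several questions remain open. We have not determined the worst case rate for $s>1/2$, nor whether the logarithm at $s=1/2$ is needed. The algorithm solves $2N$ linear systems of size $O(N)$, and we make no claim of optimal cost. Finally, QVIs whose feedback is too strong to admit a monotone formulation are not covered.

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:nogap}]
Put
\[
\tilde G(\xi):=G(\xi)+(F(Au),\xi),\qquad h(\zeta):=\inf_{v\in U}\tilde G(Av+\zeta).
\]
Then $h$ is convex, and $h(0)=\cE(u,u)$ is finite. The functional $\tilde G-\frac\alpha2\|S\cdot\|^2$ is proper, convex and lsc., so it has a continuous affine minorant. By (S), for $\zeta$ in a bounded set there are $c_1,c_2>0$ with
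\[
\tilde G(Av+\zeta)\ge c_1\|v\|_U^2-c_2\qquad\text{for all }v\in U.
\]
Hence $h>-\infty$. If $\zeta_j\to\zeta$ and $h(\zeta_j)$ is bounded above, then almost minimizers $v_j$ are bounded in $U$. Passing to a weakly convergent subsequence and using the weak lower semi-continuity of $\tilde G$ shows that $h$ is lsc. The Fenchel--Moreau theorem gives $h(0)=-\inf h^*$.

Substituting $\xi=Av+\zeta$, we find
\[
h^*(y)=\tilde G^*(y)+\sup_{v\in U}\,(-y,Av).
\]
By \eqref{eq:decomp} this is infinite unless $y=\Lambda q$ for some $q\in W$, in which case it equals $G^*(\Lambda q-F(Au))$. Therefore $\inf_q\eta^2(u,q)=h(0)+\inf h^*=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:endpoint}]
Since $\#\cU_L\le CN$, the bound on $\#\cT_N$ follows from Theorem~\ref{thm:oracle}. Let $M$ be the sum of the three Sobolev norms in the statement; we may assume $M>0$. Constants may now depend on $\nu$. By Sobolev embedding, $\|u\|_U+\|p\|_W\le CM$. In view of \eqref{eq:raw} with $(w,q)=(u,p)$, it suffices to prove
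\[
|z|_N\le CM\qquad\text{for }z\in\{Au,\Lambda p\}.
\]

Let $z_n\in Y(\cT_n)$ be obtained from the piecewise affine nodal interpolant of $u$, or from the canonical $RT_0$ interpolant of $p$, respectively. Both interpolants are well defined because $d=2$ and $\nu>1$, and both preserve the boundary conditions. They are defined elementwise, so $e_K:=\|z-z_n\|_K$ depends only on the simplex $K$ and not on $n$. The divergence of the $RT_0$ interpolant is the elementwise mean of $\ddiv p$. The Bramble--Hilbert lemma and scaling therefore give
\[
e_K^\nu\le C|K|^{\nu-1}\int_K|D^2u|^\nu+|Dp|^\nu+|D\ddiv p|^\nu\dx .
\]
For each $i\ge0$ the simplices of $\cU_{L+i}$ partition $\Omega$ and have area at most $C2^{-i}/N$. Summing over all simplices of generation at least $L$, as in all sums below, we obtain
\[
\sum_Ke_K^\nu\le CN^{1-\nu}M^\nu .
\]
With $\varepsilon:=M/N$ it follows that
\[
\sum_{e_K\le\varepsilon}e_K^2\le\varepsilon^{2-\nu}\sum_Ke_K^\nu\le\frac{CM^2}N,\qquad
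\sum_{e_K>\varepsilon}e_K\le\varepsilon^{1-\nu}\sum_Ke_K^\nu\le CM .
\]
Since $\rho_n\perp z_n$, the Cauchy--Schwarz inequality and \eqref{eq:counter} yield
\[
|(\hat\rho_n,z)|\le\sum_{K\in\cT_n}\|\hat\rho_n\|_K\,e_K\le\frac{CM}{\sqrt N}+C\sum_{e_K>\varepsilon}\chi_n(K)^{1/2}e_K .
\]
We take the Euclidean norm with respect to $n$. Minkowski's inequality and \eqref{eq:counter} give
\[
|z|_N\le CM+C\sum_{e_K>\varepsilon}e_K\le CM .\qedhere
\]
\end{proof}

\end{document}
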